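# Online Clustering of Processes without Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online clustering of processes, infinitely many sequences are revealed gradually, and those that share a distribution must be grouped together. Newly arrived sequences are usually regarded as the main obstacle. We show that they can replace the assumption of stationarity. Given only the number of clusters, one algorithm consistently clusters independent sequences drawn from arbitrary weakly dependent processes whose tails are mutually singular. Frequencies need not converge, and no rate of separation is required. No batch of any fixed size permits this. We also determine how rare a cluster may be: it suffices that, infinitely often, it contain of the order of $\sqrt{N\ln\ln N}$ of the first $N$ sequences, and no smaller order suffices. The same algorithm is consistent for arbitrarily dependent stationary ergodic sequences.

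## 1 Introduction

This paper concerns the online clustering problem of Khaleghi, Ryabko, Mary and Preux [14]. A learner watches a collection of sequences, each produced by one of $k$ unknown processes. Old sequences grow longer and new ones keep appearing. Every fixed finite set of sequences must eventually be partitioned according to the generating processes. It is shown in [14] that this can be done when the processes are stationary ergodic.

**Motivation.** In [14] the stream of new sequences is a hazard. Their frequencies are unreliable, and the algorithm uses weights to shield the old sequences from them. The resulting guarantee matches the one already known for a finite batch [17].

We ask the opposite question. *Can the new sequences make it possible to cluster old ones that could not be clustered otherwise? If so, how many are needed?*

A stationary ergodic sequence reveals its own distribution, so it needs no help. The question is therefore about what lies beyond stationarity. There, averages along one sequence may carry no information, while averages across sequences mix the clusters in unknown and changing proportions.

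**Results.** We give an algorithm that is consistent for independent sequences under three conditions.

1. Each process is weakly dependent. It is enough that the maximal correlation between the first $n$ symbols and the symbols from position $2n$ on stay bounded away from 1.
2. The processes remain mutually singular after any finite prefix is deleted.
3. Every cluster has at least $c\sqrt{N\ln\ln N}$ members among the first $N$ sequences, for some $c>0$ and infinitely many $N$.

The algorithm knows only $k$. For independent symbols, well-conditioned Gaussian processes and time-varying hidden Markov processes, it succeeds whenever a learner who *knows the distributions* could succeed (Section 4).

We then prove matching impossibility results. The batch problem has no solution, even for independent bits. So for independent sequences the online problem can be solvable when the batch problem is not. The order $\sqrt{N\ln\ln N}$ is exact. Independence between the sequences cannot be dropped, nor can knowledge of $k$, and condition 1 cannot be replaced by strong mixing without a rate.

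These results are about what can be learned. The algorithm uses exhaustive search, and we make no claim of practical efficiency.

**Related work.** The theory in [14, 15, 17] rests on the convergence of frequencies; see [19] for its scope. The closest relaxation of stationarity within that theory is [13], which treats piecewise stationary sequences with long segments. Non-stationary series have also been clustered by their second-order structure [8].

For functional data, asymptotically perfect classification was exhibited in [6]. Perfect clustering has been studied through projections [7] and, in connection with mutual singularity, for Gaussian models [5]. To our knowledge, no earlier result reaches the singularity threshold without labels over a general class of dependent processes, or identifies how rare a cluster may be in that task.

Several ideas are borrowed. Agreement between nearly independent views underlies co-training [3] and the identifiability of latent classes [1]. Linear combinations of mixtures with different proportions are used to recover components in [12]. Scales of the form $\sqrt{N\ln\ln N}$ are familiar from the detection of sparse mixtures [9]. Our lower bounds use the second-moment method for planted models, as in [2], and a diagonal construction in the spirit of [18].

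**Outline.** Section 2 fixes the setting. Section 3 states and proves the theorems, Section 4 applies them to three families of processes, and Section 5 lists open questions.

## 2 Preliminaries

**Notation.** A process is a probability measure on $\mathbb R^\infty$, with coordinates $X_1,X_2,\dots$. We write $u..v$ for an interval of integers. Let $\mathcal E$ be the countable algebra generated by the events $\{X_n\in I\}$, with $I$ a dyadic interval. Let $\mathcal E_W$ be the subalgebra that uses only positions $n\in W$. Fix a listing $E_1,E_2,\dots$ of $\mathcal E$ without repetitions.

Let $B_1,B_2,\dots$ list the dyadic cubes of all dimensions and sizes. As in [14], $\nu(\mathbf x,B)$ is the fraction of the subwords of $\mathbf x$ of length $\dim B$ that lie in $B$. It is 0 if $\mathbf x$ is too short.

**Online Clustering Protocol.** The data form an infinite matrix with rows $\mathbf x^1,\mathbf x^2,\dots$. The *ground truth* is a non-random partition of $\mathbb N$ into nonempty sets $\mathcal I_1,\dots,\mathcal I_k$, and row $i\in\mathcal I_a$ has distribution $\rho_a$. Unless stated otherwise, $k\ge2$ is known.

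At time $t$ the learner sees the first $n_i(t)$ symbols of each row $i\le N(t)$, and outputs a partition of these rows. The functions $N(t)$ and $n_i(t)$ are non-decreasing and tend to infinity. Thus the $n\times n$ upper left *corner* of the matrix is eventually observed, for every $n$. Our results hold for every such schedule. In the *batch* problem the matrix has only finitely many rows.

**Definition 2.1 (Consistency [14]).** An algorithm is *consistent* if, almost surely, for every $N$ and all large $t$, its output and the ground truth induce the same partition of $1..N$.

For a process $\rho$, let $r_n$ be the largest correlation between a square-integrable function of $X_1,\dots,X_n$ and one of $X_{2n},X_{2n+1},\dots$. Correlations with constants count as 0. Let $\alpha_n$ be the supremum of $|\rho(A\cap A')-\rho(A)\rho(A')|$ over events $A,A'$ determined by these two sets of coordinates.

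**Definition 2.2 (Forgetful process).** A process is *forgetful* if $\limsup_n r_n<1$, or if $\alpha_n=O((\ln n)^{-\gamma})$ for some $\gamma>0$.

**Definition 2.3 (Distinguishable processes).** Processes $\rho_1,\dots,\rho_k$ are *distinguishable* if, for every $n$, the laws they give to $(X_n,X_{n+1},\dots)$ are pairwise mutually singular.

Singularity of the whole laws would not identify the clusters. For example, sequences of fair bits can be split equally well by their first bit or by their second.

**Windows.** For $s\ge2$, a *system of level $s$* consists of $2^s$ finite intervals $W_1,\dots,W_{2^s}$, called windows, with
$$\min W_1\ge 2^{2^s},\qquad \min W_{l+1}\ge 2\max W_l .$$

**Frequency Subroutine.** Alg 1 handles the case in which frequencies separate the processes, and abstains when they do not appear to. It uses the chronological weights of [14]. Its windows form a system of level $s$. We write $\|y\|=\sum_q2^{-q}|y(q)|$.

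> **Algorithm 1: Frequency subroutine at level $s$**
>
> 1. For $i\le s$ and $q\in\mathbb N$, let $y_i(q)$ be the average of $\nu(\mathbf x^i_{4^l+1..2\cdot4^l},B_q)$ over $l\in 2^s+1..2^{s+1}$.
> 2. Choose centres $u_1,\dots,u_k\in1..s$ minimizing $\sum_{i\le s}i^{-2}\min_a\|y_i-y_{u_a}\|$.
> 3. If $\|y_{u_a}-y_{u_b}\|<1/s$ for some $a\ne b$, abstain. Otherwise assign each $i\le s$ to its nearest centre.

## 3 Theoretical Results

**Theorem 3.1.** *Alg 2 below, which is given only $k$, is consistent in each of the following cases.*

***i.*** *The processes are forgetful and distinguishable, the rows are independent, and*
$$\limsup_{N\to\infty}\frac{|\mathcal I_a\cap 1..N|}{\sqrt{N\ln\ln N}}>0\qquad\text{for every }a\in1..k. \tag{1}$$

***ii.*** *The processes are distinct and stationary ergodic. The ground truth and the dependence between the rows are arbitrary.*

Part i is the main result. Part ii says that the consistency guarantee of [14] is retained.

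**Theorem 3.2.** *Let $k=2$, and consider the distinguishable pairs of processes with independent $\pm1$ symbols. No algorithm is consistent for all such pairs in any of the following settings.*

***i.*** *The batch problem with independent rows, even if the ground truth is known to be one of two given distinct partitions.*

***ii.*** *The online problem with independent rows, where each cluster contains at least $h(N)$ of the first $N$ rows for infinitely many $N$. Here $h$ is any given function with $0\le h(N)=o(\sqrt{N\ln\ln N})$.*

***iii.*** *The online problem with independent rows, where each cluster contains at least $\sqrt N/\ln N$ of the first $N$ rows for all large $N$.*

***iv.*** *The online problem with arbitrarily dependent rows, where each cluster has positive density.*

**Theorem 3.3.** *Let the rows be binary and independent, and let each cluster have positive density.*

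***i.*** *For $k=2$, no algorithm is consistent for all distinguishable pairs with $\alpha_n\to0$.*

***ii.*** *If $k\in\{1,2\}$ is not given, no algorithm is consistent for all forgetful, distinguishable processes.*

The algorithm uses two further notions.

**Committees.** A *committee of level $s$* is a system of level $s$ with one *voter* for each window $W_l$. A voter is a map from sequences to $1..k$ whose level sets lie in $\mathcal E_{W_l}$. The *verdict* on a sequence is the most frequent vote, with ties resolved in favour of the smallest value. Let $U_a\in\mathcal E$ be the event that all voters say $a$. There are countably many committees of each level, and we fix a listing of them.

**Visible events.** For $j\ge2$, let $D_j=2^j+1..2^{j+1}$, and let $P_j(E)$ be the fraction of the rows in $D_j$ that belong to $E$. For real weights $\lambda=(\lambda_j)$ with finite support, put
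$$\varepsilon_j=\sqrt{2^{-j}\ln j},\qquad \varepsilon(\lambda)=\sum_j|\lambda_j|\varepsilon_j,\qquad P_\lambda=\sum_j\lambda_jP_j,$$
$$M_s(\lambda)=\max_{m'\le s}|P_\lambda(E_{m'})|+\varepsilon(\lambda).$$
The event $E_m$ is *$s$-visible* if some $\lambda$ supported on $j\ge\max(m,s)$ satisfies
$$P_\lambda(E_m)>M_s(\lambda)/s. \tag{2}$$
For finitely many groups $D_j$, the existence of such a $\lambda$ is a linear programming problem.

A committee of level $s$ is *approved at stage $n$* if three conditions hold: it is among the first $n$ of its level, its windows lie in $1..n$, and each of $U_1,\dots,U_k$ is shown to be $s$-visible by an inequality (2) that involves only the $n\times n$ corner. At the earliest stage at which some committee of level $s$ is approved, the first such committee is *elected*. Only finitely many levels have an election by stage $n$, since (2) requires $n\ge2^{s+1}$.

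> **Algorithm 2: Online clustering**
>
> At each time $t$:
>
> 1. Let $n$ be the size of the largest observed corner.
> 2. Run Alg 1 at the highest level that needs only this corner. If it does not abstain, use its assignment.
> 3. Otherwise, let $s$ be the highest level with a committee elected by stage $n$. Assign each row $i\le s$ according to that committee's verdict.
> 4. Put all unassigned rows in cluster 1.
>
> A step for which no level is yet available is skipped.

We give the intuition before the proofs. A single statistic that splits the rows into groups proves nothing, since it may be splitting one process along a feature of its noise. A committee cannot do this. Under a forgetful process the fraction of votes for $a$ is almost constant. So if unanimity for $a$ has non-negligible probability under some process, that process almost always receives the verdict $a$. If this is true of all $k$ values, the verdicts must correspond to the $k$ processes.

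The later rows are used to check that each $U_a$ has non-negligible probability under *some* process. This is delicate when a cluster is rare. Any fixed committee may make far more mistakes on a large cluster than the rare cluster has members. Signed weights cancel the large clusters, and the first term of $M_s$ measures what survives the cancellation. The second term pays for sampling error. Proposition 3.2 shows that suitable weights exist however the proportions of the clusters vary.

### 3.1 Proofs

The first proposition uses a doubling argument that is classical for maximal correlations [10].

**Proposition 3.1.** *For a forgetful process there are $C$ and $\theta<1$ with the following property. For every system of level $s$, and all $[0,1]$-valued measurable functions $g_l$ of the symbols in $W_l$,*
$$\operatorname{Var}\Big(2^{-s}\sum_l g_l\Big)\le C\theta^s .$$

**Proof.** It suffices to consider large $s$. Suppose first that $r_n\le r<1$ for $n\ge2^{2^s}$. Let $v_u$ be the largest variance of an average of $2^u$ consecutive $g_l$. An average of $2^{u+1}$ consecutive terms is the mean of two such averages, whose correlation is at most $r$. Hence $v_{u+1}\le\frac{1+r}2v_u$, and $v_s\le(\frac{1+r}2)^s$.

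Suppose instead that $\alpha_n=O((\ln n)^{-\gamma})$. Writing $g_l=\int_0^1\mathbb I\{g_l>x\}\,dx$, we get $|\operatorname{Cov}(g_l,g_{l'})|\le\alpha_{\max W_l}=O(2^{-\gamma s})$ for $l<l'$. The variance is then at most $2^{-s}+O(2^{-\gamma s})$. ∎

Let $p_j\in\mathbb R^k$ be the vector of proportions $p_j(a)=2^{-j}|\mathcal I_a\cap D_j|$. Define
$$c_\lambda=\sum_j\lambda_jp_j,\qquad L(\lambda)=\|c_\lambda\|_1+\varepsilon(\lambda).$$

**Proposition 3.2.** *Under (1) there is $K$ such that, for every $a$ and every $J\ge2$, some $\lambda$ supported on $j\ge J$ has $c_\lambda(a)=1$ and $L(\lambda)\le K$.*

**Proof.** It suffices to treat one $a$. For $w\in\mathbb R^k$ put
$$[w]=\limsup_j|\langle w,p_j\rangle|/\varepsilon_j,$$
and let $\mathbf 1_a$ be the $a$-th unit vector. We have $[\mathbf 1_a]>0$. Otherwise $|\mathcal I_a\cap D_j|=o(\sqrt{2^j\ln j})$, and summing over $j\le\log_2N$ contradicts (1).

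Suppose the conclusion fails. By homogeneity, for each $K$ there is $J$ such that $c_\lambda(a)\le L(\lambda)/K$ for all $\lambda$ supported on $j\ge J$. Give the space of pairs $(c,\lambda)$, with $c\in\mathbb R^k$ and $\lambda$ so supported, the norm $\|c\|_1+\varepsilon(\lambda)$. On the subspace $\{(c_\lambda,\lambda)\}$, the functional $c_\lambda(a)$ has norm at most $1/K$. The Hahn–Banach theorem therefore gives a representation
$$c_\lambda(a)=\langle v,c_\lambda\rangle+\sum_j\xi_j\lambda_j,\qquad \|v\|_\infty\le1/K,\quad|\xi_j|\le\varepsilon_j/K .$$
Put $w_K=\mathbf 1_a-v$. Taking $\lambda$ to be a unit vector gives $\langle w_K,p_j\rangle=\xi_j$ for $j\ge J$. Thus $[w_K]\le1/K$, while $w_K\to\mathbf 1_a$ as $K\to\infty$.

The set $\{w:[w]<\infty\}$ is a linear subspace of $\mathbb R^k$, so it is closed. On it $[\cdot]$ is a seminorm, so it is continuous. It follows that $[\mathbf 1_a]=0$, a contradiction. ∎

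**Proposition 3.3.** *Under the assumptions of Theorem 3.1.i, almost surely, the following holds for all large $s$ and all $E\in\mathcal E$.*

*(a) If $\rho_b(E)\le s^{-3}$ for every $b$, then $E$ is not $s$-visible.*

*(b) If $\rho_a(E)\ge1-s^{-3}$ for some $a$, and $\rho_b(E)\le s^{-3}$ for every $b\ne a$, then $E$ is $s$-visible.*

**Proof.** Put $\mu_j=\sum_bp_j(b)\rho_b$ and $\mu_\lambda=\sum_bc_\lambda(b)\rho_b$. We use Bernstein's inequality [4, Theorem 2.10]: an average of $N$ independent indicators, with expectation $\mu$, differs from $\mu$ by more than $\sqrt{2\mu x/N}+x/(3N)$ with probability at most $2e^{-x}$.

Take $N=2^j$ and $x=3\ln j$, and sum over $m\le j$. The failure probability is at most $2j^{-2}$. So almost surely, for all large $j$ and all $m\le j$,
$$|P_j(E_m)-\mu_j(E_m)|\le\big(3\sqrt{\mu_j(E_m)}+\varepsilon_j\big)\varepsilon_j\le4\varepsilon_j. \tag{3}$$

The $\rho_b$ are mutually singular, hence linearly independent. Since $\mathcal E$ determines finite signed measures, there are $m_0$ and $K_0$ such that
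$$\|c\|_1\le K_0\max_{m'\le m_0}\Big|\sum_bc(b)\rho_b(E_{m'})\Big|\qquad\text{for all }c\in\mathbb R^k.$$

Take $s\ge m_0$ so large that (3) and $\varepsilon_j\le s^{-3/2}$ hold for all $j\ge s$. Let $E=E_m$, and let $\lambda$ be supported on $j\ge\max(m,s)$. By (3), $P_\lambda$ and $\mu_\lambda$ differ by at most $4\varepsilon(\lambda)$ on each of $E_1,\dots,E_s$. With $K_1=4K_0+1$, this gives
$$L(\lambda)/K_1\le M_s(\lambda)\le5L(\lambda). \tag{4}$$
If moreover $\mu_j(E)\le2s^{-3}$ for all $j$ in the support of $\lambda$, the first bound in (3) gives
$$|P_\lambda(E)-\mu_\lambda(E)|\le6s^{-3/2}\varepsilon(\lambda). \tag{5}$$

*(a)* Here (5) applies to every such $\lambda$. For large $s$,
$$P_\lambda(E)\le s^{-3}\|c_\lambda\|_1+6s^{-3/2}\varepsilon(\lambda)\le6K_1s^{-3/2}M_s(\lambda)\le M_s(\lambda)/s .$$

*(b)* Let $\eta=\limsup_jp_j(a)$. If $\eta>0$, choose $j\ge\max(m,s)$ with $p_j(a)\ge\eta/2$ and $\varepsilon_j\le\eta/32$, and let $\lambda$ be the unit vector at $j$. Then $P_\lambda(E)\ge\eta/4-\eta/8$ and $M_s(\lambda)\le2$. So (2) holds once $s>16/\eta$.

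If $\eta=0$, choose $J\ge\max(m,s)$ such that $p_j(a)\le s^{-3}$ for $j\ge J$, and take $\lambda$ from Proposition 3.2. Then (5) applies, and $\mu_\lambda(E)\ge1-s^{-3}\|c_\lambda\|_1$. For large $s$,
$$P_\lambda(E)\ge1-6Ks^{-3/2}>5K/s\ge M_s(\lambda)/s .$$

None of the thresholds imposed on $s$ depends on $E$. ∎

**Proof of Theorem 3.1. i.** Fix $C$ and $\theta$ that satisfy Proposition 3.1 for all $k$ processes.

*A committee is elected at every large level.* Construct the windows of a system of level $s$ one after another. Suppose the next window is to start at position $w$. By distinguishability, some measurable function of $(X_w,X_{w+1},\dots)$ equals $a$ with $\rho_a$-probability 1, for each $a$. Approximate its level sets, with respect to $\sum_a\rho_a$, by sets from the generating algebra $\bigcup_v\mathcal E_{w..v}$. This gives a voter on a finite window whose error is at most $2^{-s}s^{-3}$ under each $\rho_a$.

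For the resulting committee, every $U_a$ satisfies the hypothesis of Proposition 3.3(b). So if $s$ is large, this committee is approved at some finite stage, and an election takes place.

*Elected committees are accurate.* Call a committee of level $s$ *accurate* if there is a permutation $\pi$ such that, for each $a$, the verdict is $a$ with $\rho_{\pi(a)}$-probability at least $1-s^{-3}$. This property does not depend on the data.

Let $s$ be large enough that Proposition 3.3 applies and $16C\theta^s\le s^{-3}$, and consider the elected committee. Each $U_a$ is $s$-visible, so there is $b=\pi(a)$ with $\rho_b(U_a)>s^{-3}$. Let $F_a$ be the fraction of votes for $a$. By Proposition 3.1 and Chebyshev's inequality, the event
$$G=\{|F_a-\mathbb E_{\rho_b}F_a|<1/4\}$$
has $\rho_b$-probability at least $1-s^{-3}$. Hence $G$ meets $U_a=\{F_a=1\}$, which forces $\mathbb E_{\rho_b}F_a>3/4$. Consequently $F_a>1/2$ throughout $G$, and there the verdict is $a$.

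Two different verdicts cannot both have probability above $1/2$ under one process. So $\pi$ is injective, and the committee is accurate.

*Their verdicts are eventually correct.* The election at level $s$ depends only on the rows beyond $2^s$, which are independent of the first $s$ rows. Therefore the probability that an accurate committee is elected and yet partitions $1..s$ incorrectly is at most $s\cdot s^{-3}$. By the Borel–Cantelli lemma, almost surely, the elected committee partitions $1..s$ correctly for all large $s$.

*Alg 1 is eventually correct whenever it answers.* At level $s$, the mean $\mathbb Ey_i$ depends only on the cluster of $i$. Proposition 3.1 gives $\mathbb E\|y_i-\mathbb Ey_i\|\le\sqrt{C\theta^s}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\|y_i-\mathbb Ey_i\|\le s^{-2}$ for all large $s$ and all $i\le s$.

Rows of one cluster are then within $2s^{-2}$ of each other. If $s>4$ and Alg 1 does not abstain, its $k$ centres must come from $k$ different clusters. Each row $i\le s$ is within $2s^{-2}$ of the centre from its own cluster, and at least $1/s-2s^{-2}>2s^{-2}$ from the others. So the assignment is correct.

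The levels available in steps 2 and 3 of Alg 2 both tend to infinity with $t$. Consistency follows.

**ii.** By the ergodic theorem, the frequency of $B_q$ in the first $n$ symbols of a row $i\in\mathcal I_a$ converges almost surely to $\rho_a(B_q)$. Subtracting the counts at $n=4^l$ from those at $n=2\cdot4^l$ gives the same limit on the windows of Alg 1. Hence, for every fixed $i\in\mathcal I_a$, $y_i$ converges in norm to $\bar y_a=(\rho_a(B_q))_q$ as $s\to\infty$. The points $\bar y_a$ are distinct.

If the first member of each cluster is taken as a centre, the cost in step 2 of Alg 1 tends to 0 by dominated convergence. So the minimal cost tends to 0 as well. The first member of each cluster has a fixed positive weight, so its distance to the chosen centres tends to 0. Thus, up to order, the $k$ chosen centres converge to $\bar y_1,\dots,\bar y_k$. Eventually Alg 1 never abstains, and it partitions any fixed finite set of rows correctly. ∎

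For the lower bounds, fix numbers $\delta_n\in(0,1/2]$ and a random set $T\subset\mathbb N$. Draw independent uniform signs $\sigma_1,\sigma_2,\dots$, independently of $T$. Given $T$ and $\sigma$, let the entries of the matrix be independent and $\pm1$-valued. The entry in row $i$ and position $n$ has mean $\delta_n\sigma_n$ if $i\in T$, and mean 0 otherwise. Let $Q_T$ be the law of the matrix, averaged over $T$ and $\sigma$.

Two product measures are singular if the product of their coordinatewise Hellinger affinities is zero [11]. For the two row distributions above, the $n$-th affinity is at most $1-\delta_n^2/8$. So if $\sum_n\delta_n^2=\infty$, they are distinguishable for every $\sigma$.

Call $T$ *thin* if $\mathbb Ee^{\beta|T\cap T'|}<\infty$ for every $\beta$, where $T'$ is an independent copy of $T$.

**Proposition 3.4.** *If $T_1$ and $T_2$ are thin, there is a sequence $(\delta_n)$ with $\sum_n\delta_n^2=\infty$ such that $Q_{T_1}$ and $Q_{T_2}$ are at total variation distance at most $1/2$.*

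**Proof.** Let $R=|T_1\cap T_1'|+|T_2\cap T_2'|$, which has finite exponential moments of all orders. For $T\in\{T_1,T_2\}$, the density of $Q_T$ with respect to $Q_\emptyset$ on the $N\times N$ corner is
$$\Lambda=\mathbb E_{T,\sigma}\prod_{i\in T\cap1..N}\ \prod_{n\le N}(1+\delta_n\sigma_nX^i_n).$$
Using an independent copy $(T',\sigma')$ and the inequality $1+x\le e^x$, we obtain
$$\mathbb E_{Q_\emptyset}\Lambda^2=\mathbb E\prod_{n\le N}(1+\delta_n^2\sigma_n\sigma_n')^{|T\cap T'\cap1..N|}\le\mathbb E\prod_{n\le N}\cosh(R\delta_n^2). \tag{6}$$

Build $(\delta_n)$ from consecutive blocks, where block $u$ consists of $m_u\ge4$ terms equal to $m_u^{-1/2}$. Each block contributes 1 to $\sum_n\delta_n^2$. Its contribution to the last product in (6) is
$$\phi_u=\cosh(R/m_u)^{m_u}\in[1,e^R],$$
which tends pointwise to 1 as $m_u\to\infty$. Since $e^{uR}$ is integrable, dominated convergence lets us choose $m_1,m_2,\dots$ successively so that $\mathbb E(\phi_1\cdots\phi_u)<5/4$ for every $u$.

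Then $\frac12\mathbb E_{Q_\emptyset}|\Lambda-1|\le\frac14$ on every corner. The corners generate the $\sigma$-algebra, so each $Q_T$ is within $1/4$ of $Q_\emptyset$. ∎

**Proof of Theorem 3.2.** Suppose that $T_1$ and $T_2$ are thin and almost surely give admissible ground truths. Suppose also that two fixed rows are always in one cluster under $T_1$, and never under $T_2$. A consistent algorithm would join these rows with probability tending to 1 under $Q_{T_1}$, and to 0 under $Q_{T_2}$. This contradicts Proposition 3.4, so it is enough to find such sets.

**i.** Non-random finite sets are thin, and two distinct partitions disagree on some pair of rows.

**ii.** For $l\ge2$, let $\mathcal J_l=2^l..2^{l+1}-1$ and
$$A_l=\min\Big\{l,\ 1+\max_{j\in\mathcal J_l}4\cdot2^{-j}h(2^{j+1})^2\Big\}.$$
Since $h(2^{j+1})^2=o(2^j\ln j)$, the second term in the minimum is $o(l)$. It equals $A_l$ for large $l$.

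Independently for each $l$, choose $j_l$ uniformly from $\mathcal J_l$. Put each row of $D_{j_l}$ into a set $S$, independently, with probability $\sqrt{A_l2^{-j_l}}$.

Given $j_l$, the expected number of rows added is $\sqrt{A_l2^{j_l}}$. This is at least $2^{j_l/2}$, and for large $l$ it is at least $2h(2^{j_l+1})$. By Chebyshev's inequality and the Borel–Cantelli lemma, the actual number is eventually within a factor of 2 of its expectation. Hence $|S\cap1..N|\ge h(N)$ infinitely often, and the complement of $S$ has density 1.

Let $S'$ be an independent copy of $S$. Step $l$ contributes to $S\cap S'$ only if $j_l=j_l'$, which has probability $2^{-l}$. The contribution is then binomial with mean $A_l$. Therefore
$$\mathbb Ee^{\beta|S\cap S'|}\le\prod_{l\ge2}\big(1+2^{-l}\exp(A_le^\beta)\big).$$
The product is finite for every $\beta$, because $A_l=o(l)$. Take $T_1=S$ and $T_2=S\cup\{1\}$, and consider rows 1 and 2.

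**iii.** Put each $i\ge4$ into $S$ independently with probability $q_i=1/(\sqrt i\ln i)$. Almost surely $|S\cap1..N|\sim2\sqrt N/\ln N$. Also $\mathbb Ee^{\beta|S\cap S'|}\le\exp(e^\beta\sum_iq_i^2)<\infty$. Conclude as in ii.

**iv.** Repeating the rows of a batch periodically gives an online instance whose clusters have positive density. A consistent algorithm would therefore contradict i. ∎

**Proof of Theorem 3.3.** Put $\tau_m=1/(m+1)$ for part i, and $\tau_m=0$ for part ii. Suppose a consistent algorithm exists. We use independent, identically distributed rows of the form
$$Z,\ \underbrace{V_1,\dots,V_1}_{\ell_1},\ Z,\ \underbrace{V_2,\dots,V_2}_{\ell_2},\ Z,\ \dots$$
Here $Z,V_1,V_2,\dots$ are independent bits, $Z$ is fair, and $\Pr(V_m=1)=\tau_m$. The lengths are chosen inductively.

Given $\ell_1,\dots,\ell_{m-1}$, consider first the model with $\ell_m=\infty$, and label each row by its $V_m$. Conditionally on the labels, this is almost surely an admissible instance. In part i it has two clusters of positive density, and in part ii it has one. Its processes are deterministic from some position on, with tails determined by the label.

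Consistency gives a time $t_m\ge m$ at which rows 1 and 2 are joined with probability at least $1-2\tau_m-1/m$. Now choose a finite $\ell_m$ that exceeds every length observed by time $t_m$. This choice and the later ones do not alter the law of the data seen at time $t_m$.

In the final model, label each row by its $Z$. Both clusters almost surely have density $1/2$, and the two processes are distinguishable because $Z$ recurs infinitely often.

In part ii the processes are deterministic, hence forgetful. In part i, given $Z$, the symbols up to $n$ and those from $2n$ on are independent unless one run, say run $m$, meets both sets of positions. In that case they are conditionally independent given $V_m$, so $\alpha_n\le\tau_m$. Hence $\alpha_n\to0$.

In both parts the final model is admissible. Consistency therefore forces the probability of joining rows 1 and 2 to converge to $1/2$. Along the times $t_m$ it converges to 1, a contradiction. ∎

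## 4 Examples

Consider the following three families. None of them requires any regularity in time.

1. Processes with independent symbols from a common finite alphabet, where every letter has positive probability at every position.
2. Time-inhomogeneous hidden Markov processes with finitely many states and a common finite alphabet, whose transition and emission probabilities are bounded away from 0.
3. Gaussian processes with arbitrary means, whose finite covariance matrices have all eigenvalues in $[1/C,C]$ for some unknown $C$.

**Corollary 4.1.** *Let $\rho_1,\dots,\rho_k$ belong to one of these families, and let the rows be independent. If the processes are pairwise mutually singular, Alg 2 is consistent for all ground truths satisfying (1). Otherwise no algorithm is, even one that knows $\rho_1,\dots,\rho_k$.*

**Proof.** In the first family $r_n=0$. In the second, two copies of the hidden chain can be coupled with probability bounded below at each step, so $\alpha_n$ decays exponentially.

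For jointly Gaussian variables, the maximal correlation equals the supremum of correlations between linear combinations [16]. Let $U$ and $V$ be linear combinations of disjoint sets of coordinates, each with variance 1. Their coefficient vectors have squared norm at least $1/C$, so $\operatorname{Var}(U-V)\ge2/C^2$. Hence $r_n\le1-C^{-2}$. All three families are therefore forgetful.

In each family, the conditional law of a finite prefix given the rest of the sequence is equivalent to a fixed measure, namely counting or Lebesgue measure. So each process is equivalent to the product of that measure and the law of its suffix. Mutually singular processes are thus distinguishable, and Theorem 3.1 applies.

Conversely, suppose $\rho_a$ and $\rho_b$ are not mutually singular. Moving one row from $\mathcal I_a$ to $\mathcal I_b$ changes the partition and preserves (1). The two laws of the matrix are not mutually singular, so no algorithm is consistent under both. ∎

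For instance, let $\rho_1$ produce fair signs, and let $\rho_2$ produce independent signs with means $\pm1/(2\sqrt n)$ in an unknown pattern. Every word has the same limiting frequency under both, so the empirical distributional distance of [14] between any two rows tends to 0. Alg 2 nevertheless recovers the clusters, even if only about $N^{0.51}$ of the first $N$ rows come from $\rho_2$.

## 5 Outlook

A stream of independent sequences can stand in for stationarity, and (1) is the exact order of presence that each cluster must attain infinitely often. If presence is instead required for *all* large $N$, our results place the threshold between $\sqrt N/\ln N$ and $\sqrt{N\ln\ln N}$, and its exact location is open. A second question is how much dependence between the rows can be tolerated, given that arbitrary dependence cannot. A third is whether, for the families of Section 4, the search for a committee can be replaced by a practical procedure with the same guarantee.
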